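\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\medskip\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Okq}{\Omega_{k,q}}
\newcommand{\rkq}{r_{k,q}}
\newcommand{\nop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{Fro}}}
\newcommand{\nrow}[1]{\|#1\|_{\mathrm{row}}}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\gop}{g_{\mathrm{op}}}
\newcommand{\gF}{g_{\mathrm{Fro}}}
\newcommand{\sdim}{\mathfrak{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\id}{\mathrm{Id}}
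\newcommand{\bi}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}

\title{How tight are convex relaxations of sparse matrix factorization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $(k,q)$-rank of a matrix is the least number $r$ of rank one matrices, each supported on a $k\times q$ block, that add up to it. \citet{ROV} proposed the $(k,q)$-trace norm as its convex relaxation over the operator norm ball. We ask whether this norm does lie below the $(k,q)$-rank on that ball. It does not, and its worst-case excess is $\sqrt{\min(k,q)}$ up to an absolute constant. The extremal matrices are commutators of sparse matrices. Iterated commutators give nearly extremal examples of polynomial size, and these have a statistical consequence. On them, every norm that has rank one atoms and is invariant under signed permutations of rows and columns needs $c_\eps r(kq)^{1-\eps}$ Gaussian measurements to reach relative error below $1/2$, although $r(k+q)+1$ measurements determine the matrix. In the worst case, none of these norms is substantially better than the $\ell_1$ norm.
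\end{abstract}

\section{Introduction}

Sparse principal component analysis, biclustering and sparse bilinear regression all look for a matrix that is a short sum of outer products of sparse vectors. With $r$ terms, $k$-sparse left factors and $q$-sparse right factors, such a matrix may have $rkq$ nonzero entries but depends on only $r(k+q)$ real parameters. One would like a convex regularizer whose sample complexity follows the second number. Combinations of the $\ell_1$ and trace norms fail to achieve this already for $r=1$ \citep{Oymak,Kliesch}.

A more successful approach charges each rank one term according to its factors, and takes the cheapest decomposition. This leads to the nuclear norms of \citet{Jameson} and their variants \citep{Bach08,Bach13,Haeffele}. \citet{ROV} introduced one such norm, the $(k,q)$-trace norm, and proved that its statistical dimension at a single term with entries of comparable size is of order $k+q$, up to a logarithm. \citet{McRae} obtained optimal rates for sparse phase retrieval and single-component sparse PCA with an equivalent norm. For several terms, \citet{ROV} conjectured from simulations a statistical dimension linear in $r$, with a coefficient that depends on the overlaps. Guarantees for non-convex methods with non-orthogonal factors assume a bound on the size of the factors \citep{Fornasier,Maly}.

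The passage from one term to $r$ terms rests, in the classical cases, on an elementary inequality:
\begin{equation}\label{eq:classical}
\|Z\|_*\le\sqrt{\mathrm{rank}(Z)}\,\nF{Z}\le\mathrm{rank}(Z)\,\nop{Z}.
\end{equation}
It makes the trace norm a relaxation of the rank over the operator norm ball \citep{Fazel}, and it converts error bounds expressed with the norm into bounds expressed with the rank. The $(k,q)$-trace norm is presented by \citet{ROV} as the corresponding relaxation of the $(k,q)$-rank. To our knowledge, nobody has asked whether the analogue of \eqref{eq:classical} is true. The difficulty is that sparse terms cannot be orthogonalized, so they may cancel each other. It is known that factors with prescribed supports can diverge while their product stays bounded \citep{Le}. This does not decide the question, because the norm is free to use other supports and more terms.

In this work we show that cancellation can survive every change of decomposition, and we determine its worst-case effect. We then prove that it affects all symmetric norms built from rank one terms. Cancellation is a familiar source of power for depth-two linear circuits \citep{Boyar,Alman}. The feature we need here is a product of sparse real matrices whose submatrices, at every scale, have operator norms nearly as small as those of a random sign matrix.

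\subsection{Contributions and organization of the paper}
\begin{itemize}
\item {\bf The order of the relaxation gap (Section~\ref{sec:gap}).} When $k$ and $q$ are smaller than the dimensions, the $(k,q)$-trace norm is below the $(k,q)$-rank on the operator norm ball only if $\min(k,q)=1$. Over all dimensions, the largest ratio between the two lies between $\sqrt{\min(k,q)}/22$ and $\sqrt{\min(k,q)}$. The lower bound is explicit.
\item {\bf Examples of polynomial size (Section~\ref{sec:poly}).} We construct matrices of size polynomial in $kq$ whose gap has exponent arbitrarily close to $1/2$, and whose submatrices of all sizes have small operator norm.
\item {\bf A lower bound for all factorization norms (Section~\ref{sec:stat}).} On these matrices, every symmetric norm with atoms of rank at most $\rho$ requires $c_\eps r(kq)^{1-\eps}/\rho$ Gaussian measurements, even for a rough approximation. So does every sum or maximum of such norms.
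\end{itemize}
The proofs are gathered in the appendices.

\subsection{Notations}
We write $k\wedge q=\min(k,q)$ and $[d]=\{1,\dots,d\}$; logarithms are natural. For a matrix $Z$, the quantities $\|Z\|_0$, $\|Z\|_1$ and $\|Z\|_\infty$ are entrywise, and $\nF Z$, $\nop Z$ and $\|Z\|_*$ are the Frobenius, operator and trace norms. The dual of a norm $\Omega$ for the trace inner product is $\Omega^*$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The positive constants $c_\eps,C_\eps$ depend only on $\eps$ and may change from one statement to the next.

\section{The gap between the $(k,q)$-rank and the $(k,q)$-trace norm}\label{sec:gap}

We define the gap and bound it from above in Section~\ref{sec:def}, and show in Section~\ref{sec:comm} that this bound has the right order.

\subsection{Definitions and first properties}\label{sec:def}

Consider the decompositions $Z=\sum_i c_ia_ib_i^\top$ in which $c_i>0$, the $a_i$ are $k$-sparse unit vectors and the $b_i$ are $q$-sparse unit vectors. Following \citet{ROV}, the \emph{$(k,q)$-rank} $\rkq(Z)$ is the least number of terms, and the \emph{$(k,q)$-trace norm} $\Okq(Z)$ is the least value of $\sum_ic_i$. The dual norm $\Okq^*(Z)$ is the largest operator norm of a submatrix with at most $k$ rows and $q$ columns. None of these quantities changes when $Z$ is padded with zeros, so we allow $k$ and $q$ to exceed the dimensions. Our lower bounds on $\Okq$ all come from the duality inequality
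\begin{equation}\label{eq:dual}
\Okq(Z)\ge\nF Z^2/\Okq^*(Z).
\end{equation}

\begin{definition}[Relaxation gaps]
For $Z\ne0$ and $r=\rkq(Z)$, let
\[
\gop(Z)=\frac{\Okq(Z)}{r\,\nop Z},\qquad \gF(Z)=\frac{\Okq(Z)}{\sqrt r\,\nF Z}.
\]
\end{definition}

By the triangle inequality, any norm that is below $\rkq$ on the operator norm unit ball is below $\Okq$. So $\Okq$ is the largest norm relaxing $\rkq$ on that ball exactly when $\gop\le1$. Since $\mathrm{rank}(Z)\le r$ and $\|Z\|_0\le rkq$, the trace norm and $\|\cdot\|_1/\sqrt{kq}$ are both relaxations in this sense. For $\Okq$ we have the following.

\begin{proposition}\label{prop:upper}
For every $Z\neq0$, we have $\gop(Z)\le\gF(Z)\le\sqrt{k\wedge q}\,\wedge\,\rkq(Z)$. Moreover, $\gF(Z)\le1$ if the terms of some shortest decomposition have pairwise nonnegative inner products.
\end{proposition}

The last statement covers nonnegative factors and positive semidefinite terms. In general, two terms are enough to create a gap.

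\begin{proposition}\label{prop:small}
If $2\le k<m_1$ and $2\le q<m_2$, there is $Z\in\RR^{m_1\times m_2}$ with $\nop Z=1$, $\rkq(Z)=2$ and $\Okq(Z)>2$.
\end{proposition}

\subsection{Commutators have the largest possible gap}\label{sec:comm}

One might hope that only a constant factor is lost. Our first main result shows that the crude bound of Proposition~\ref{prop:upper} is sharp.

\begin{theorem}\label{thm:gap}
For all $k,q\ge1$, with suprema over nonzero matrices of all sizes,
\[
\frac{\sqrt{k\wedge q}}{22}\ \le\ \sup_Z\gop(Z)\ \le\ \sup_Z\gF(Z)\ \le\ \sqrt{k\wedge q}.
\]
\end{theorem}

The construction uses matrices indexed by the cube $Q=\{0,1\}^d$, with addition modulo $2$ denoted by $\oplus$. Let $A$ be the adjacency matrix of the cube, and let $D_i$ be the diagonal matrix with entry $x_i$ at $x\in Q$. The commutator
\begin{equation}\label{eq:X}
X_i=D_iA-AD_i
\end{equation}
has entries $2x_i-1$ at the positions $(x,x\oplus e_i)$ and vanishes elsewhere. Thus the single matrix $A$ gives separate access to each of the $d$ edge directions. Let also $Y_j$ have entries $(-1)^{y_1+\dots+y_{j-1}}$ at the positions $(y,y\oplus e_j)$ and vanish elsewhere. These are the anticommuting matrices of \citet{JW}, whose sum is the signed cube used by \citet{Huang}. For $W\in\{\pm1\}^{d\times d}$ define
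\begin{equation}\label{eq:ZW}
Z_W=\sum_{i,j\in[d]}W_{ij}\,X_i\otimes Y_j .
\end{equation}

\begin{lemma}\label{lem:comm}
The matrix $Z_W$, of size $n=4^d$, has the following properties.
\begin{enumerate}
\item Each row has exactly $d^2$ nonzero entries, all equal to $\pm1$.
\item $r_{d,d}(Z_W)\le2n$.
\item $\Omega_{s,s}^*(Z_W)^2\le2\,\Omega_{s,s}^*(W)^2+14s$ for every $s\ge1$.
\item If $W$ is a Hadamard matrix, then $Z_W/d$ is orthogonal.
\end{enumerate}
\end{lemma}

With $W$ Hadamard and $k=q=d$, we get an orthogonal matrix of $(k,k)$-rank $r\le2n$ whose $k\times k$ submatrices all have operator norm at most $4/\sqrt k$. Its best sparse rank one approximation explains at most a fraction $32/(rk)$ of its squared Frobenius norm, whereas the first singular pair of a rank $r$ matrix always explains at least $1/r$. Large overlaps are not the cause: in the decomposition behind item 2, any two terms share at most one entry.

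\section{Examples of polynomial size}\label{sec:poly}

The matrix $Z_W$ is exponentially large in $k$, so Theorem~\ref{thm:gap} would be compatible with a gap that is logarithmic in the dimension. We rule this out in this section. In view of the statistical application, we control submatrices of all sizes at once.

\begin{definition}[Block norm]
For a matrix $Z$, let $\beta(Z)=\max_{s\ge1}\Omega_{s,s}^*(Z)/\sqrt s$.
\end{definition}

Note that $\beta(Z)\ge\|Z\|_\infty$. For a random $n\times n$ sign matrix, $\beta^2$ is $O(\log n)$. For a single $k\times q$ block of ones, it equals $k\wedge q$. The next theorem gives matrices which have almost as many nonzero entries as their $(k,q)$-rank permits, and in which no such block can be seen.

\begin{theorem}\label{thm:poly}
Let $\eps\in(0,1)$. For all $k,q\ge1$ there are $n\le(kq)^{C_\eps}$ and $Z\in\{0,\pm1\}^{n\times n}$ such that, with $\Lambda=C_\eps(kq)^\eps$,
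\[
\rkq(Z)\le\Lambda n,\qquad\|Z\|_0\ge nkq/C_\eps,\qquad\beta(Z)^2\le\Lambda,\qquad\nop Z^2\le\Lambda kq.
\]
\end{theorem}

Here we keep $d$ constant, take $L$ with $d^L\approx kq$, and draw independent signs $w_\bi$ in
\begin{equation}\label{eq:Zw}
Z=\sum_{\bi\in[d]^L}w_\bi\,X_{i_1}\otimes\cdots\otimes X_{i_L}.
\end{equation}
By \eqref{eq:X}, this is an $L$-fold commutator of one diagonal matrix with $L$ copies of $A$. It expands into only $2^L$ products, each of which can be cut into two sparse factors. The underlying fact, that iterated differences of a polynomial return its top coefficients, is the one behind Reed decoding \citep{Reed} and the M\"obius inversion in fast subset convolution \citep{Bjorklund}. The block norm is bounded by hypercontractivity.

\begin{corollary}\label{cor:poly}
Let $\eps\in(0,1)$. For all $k,q\ge1$ there is a matrix $Z$, of dimensions at most $(kq)^{C_\eps}$, such that
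\[
\rkq(Z)\le C_\eps(k\wedge q)^{C_\eps}\qquad\text{and}\qquad\gop(Z)\ge c_\eps(k\wedge q)^{1/2-\eps}.
\]
In particular, for an absolute constant $\delta>0$, there are $k,q$ and $Z$ with $\rkq(Z)$ arbitrarily large and $\gop(Z)\ge\rkq(Z)^\delta$.
\end{corollary}

A polynomially large $(k,q)$-rank is necessary for such a gap, by Proposition~\ref{prop:upper}.

\section{Statistical limits of factorization norms}\label{sec:stat}

It is natural to try to repair $\Okq$ by changing the sparsity levels, mixing several of them, or building the nuclear norm on other vector norms. We show that none of this helps in the worst case.

\subsection{Symmetric norms with atoms of low rank}

\begin{definition}[The class $\cF_\rho$]\label{def:class}
A norm on $\RR^{m_1\times m_2}$ is \emph{symmetric} if it is invariant under permutations and sign changes of the rows and of the columns. It has \emph{atoms of rank at most $\rho$} if its unit ball is the convex hull of a set of matrices of rank at most $\rho$. We denote by $\cF_\rho$ the smallest class that contains all norms with these two properties and is closed under sums and maxima of two norms.
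\end{definition}

The class $\cF_1$ contains the $(k',q')$-trace and $(k',q')$-CUT norms of \citet{ROV} for all $k',q'$. More generally it contains every nuclear norm induced by two symmetric vector norms, including the norm of \citet{McRae}. It also contains all weighted sums and maxima of the $\ell_1$ and trace norms. One inequality covers the whole class.

\begin{lemma}\label{lem:compare}
For every $\Omega\in\cF_\rho$ and all $Z,V,H\in\RR^{m_1\times m_2}$,
\begin{equation}\label{eq:compare}
\inr{V,Z}\;\Omega(H)\ \le\ 16\sqrt\rho\;\beta(Z)\;m_1m_2\,\|H\|_\infty\;\Omega(V).
\end{equation}
\end{lemma}

In words, if $Z$ has a small block norm, then all these norms prefer any matrix with small entries to any matrix that is well correlated with $Z$.

\subsection{Lower bounds on the number of measurements}

The statistical dimension of $\Omega$ at $Z$ is $\sdim(Z,\Omega)=\E\nF{\Pi_T(G)}^2$, where $G$ is a standard Gaussian matrix and $\Pi_T$ is the projection onto the closed cone $T$ of descent directions of $\Omega$ at $Z$. It locates the phase transition for exact recovery \citep{Amelunxen}.

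We also consider approximate recovery. Let $\cX(V)=(\inr{G_i,V})_{i\in[N]}$, with independent standard Gaussian matrices $G_i$, and observe $y=\cX(Z)$ without noise. We call $\hat Z$ an \emph{$\Omega$-estimate} if
\begin{equation}\label{eq:estimate}
\Omega(\hat Z)\le\Omega(H)\quad\text{for every $H$ such that }\cX(H)=y.
\end{equation}
This holds for the minimizers of $\Omega(V)$ subject to $\|\cX(V)-y\|_2\le\lambda$, for any $\lambda\ge0$. It also holds for the minimizers of $\|\cX(V)-y\|_2^2+\lambda\Omega(V)$, for any $\lambda>0$.

\begin{proposition}\label{prop:stat}
Let $Z\in\RR^{m_1\times m_2}$ be nonzero, let $\rho\ge1$, and let $N_0\le2^{-14}\nF Z^2/(\rho\,\beta(Z)^2)$.
\begin{enumerate}
\item For every $\Omega\in\cF_\rho$, we have $\sdim(Z,\Omega)\ge N_0$.
\item If $N\le N_0$, then with probability at least $1-2e^{-N/2}$, simultaneously for all $\Omega\in\cF_\rho$, every $\Omega$-estimate satisfies $\nF{\hat Z-Z}\ge\frac12\nF Z$.
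\end{enumerate}
\end{proposition}

The event in the second statement does not depend on the norm. The conclusion therefore stands even if $\Omega$ and $\lambda$ are chosen with knowledge of the data and of $Z$. Combining it with the constructions above gives our second main result.

\begin{theorem}\label{thm:stat}
Let $\eps\in(0,1)$, $k,q\ge1$ and $m_1,m_2\ge(kq)^{C_\eps}$. There is a nonzero matrix $Z\in\{0,\pm1\}^{m_1\times m_2}$, of $(k,q)$-rank $r$, for which both conclusions of Proposition~\ref{prop:stat} hold, for every $\rho\ge1$, with
\[
N_0=c_\eps\,\frac{r\,(kq)^{1-\eps}}{\rho}.
\]
If $k=q$ and $m_1,m_2\ge4^k$, there is such a matrix with $N_0=2^{-21}rk^2/(\rho\log(9k))$. In contrast, as soon as $N>r(k+q)$, the matrix $Z$ is almost surely the only matrix of $(k,q)$-rank at most $r$ that is consistent with $y$.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|}
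\hline
Criterion & One block of ones & Matrix of Theorem~\ref{thm:stat}\\
\hline\hline
$(k,k)$-rank (non-convex) & $\le2k+1$ & $\le2rk+1$\\
\hline
$(k,k)$-trace norm & $O(k\log m)$ & $\ge c_\eps\,rk^{2-\eps}$\\
\hline
Best norm in $\cF_1$ & $O(k\log m)$ & $\ge c_\eps\,rk^{2-\eps}$\\
\hline
$\ell_1$ norm & $O(k^2\log m)$ & $O(rk^2\log m)$\\
\hline
\end{tabular}
\caption{Number of Gaussian measurements needed for $k=q$ and $m_1=m_2=m$. In the last column $m$ can be polynomial in $k$. The upper bounds for the norms are due to \citet{ROV} and \citet{CRPW}.}\label{tab}
\end{table}

Table~\ref{tab} compares the rates. The factor of about $k$ that $\Omega_{k,k}$ gains over the $\ell_1$ norm on one block is reduced to $O_\eps(k^\eps\log m)$. In particular, a bound $\sdim(Z,\Omega_{k,k})\le Crk\log m$, of the form conjectured by \citet{ROV}, can hold for all $Z$ only if $C\ge c_\eps k^{1-\eps}$. Any symmetric norm that does satisfy such a bound with constant $C$, in the polynomial dimension of Theorem~\ref{thm:stat}, must have atoms of rank at least $c_\eps k^{1-\eps}$.

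\section{Conclusion}

The $(k,q)$-trace norm exceeds the $(k,q)$-rank on the operator norm ball by a worst-case factor of order $\sqrt{k\wedge q}$. The cause is that the terms of a sparse factorization can cancel so well that their sum resembles noise on every submatrix. A symmetric norm with rank one atoms then gains almost nothing from the factorization. Guarantees of order $r(k+q)$ for these norms therefore need an assumption that limits cancellation, and small pairwise overlaps are not enough to close the gap.

Our results concern the worst case, and say nothing against these norms for typical factors or for a bounded number of terms. They also leave open the best exponent $\delta$ in Corollary~\ref{cor:poly}, for which Proposition~\ref{prop:upper} gives only $\delta\le1$.

\appendix

\section{Proofs of results in Section~\ref{sec:gap}}

Two simple facts are used repeatedly. First, if $V$ is supported on a $k\times q$ block, its SVD gives $\Okq(V)\le\|V\|_*$. Second, if $U$ has $n$ columns, all $k$-sparse, and $V$ has $n$ rows, all $q$-sparse, then $\rkq(UV)\le n$.

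\begin{proof}[Proposition~\ref{prop:upper}]
Fix a decomposition with $r=\rkq(Z)$ terms. Since $\mathrm{rank}(Z)\le r$, we have $\nF Z\le\sqrt r\nop Z$, so $\gop\le\gF$.

Assign each nonzero entry of $Z$ to the first term whose support contains it. This writes $Z=\sum_{l\le r}Z_l$, where the $Z_l$ have disjoint supports and each lies in a $k\times q$ block. Hence
\[
\Okq(Z)\le\sum_l\|Z_l\|_*\le\sqrt{k\wedge q}\sum_l\nF{Z_l}\le\sqrt{(k\wedge q)r}\,\nF Z.
\]
Next, $Z$ has at most $rk$ nonzero rows and $rq$ nonzero columns. It can thus be cut into at most $r^2$ submatrices of size at most $k\times q$, each of rank at most $r$. The same computation gives $\Okq(Z)\le r^{3/2}\nF Z$. Finally, if the terms have nonnegative inner products, then $\sum c_i^2\le\nF Z^2$, and so $\sum c_i\le\sqrt r\nF Z$.
\end{proof}

\begin{proof}[Proposition~\ref{prop:small}]
Let $u=(1,-1,0)^\top$, $v=(0,1,-1)^\top$ and
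\[
R=\frac{uv^\top-vu^\top}{\sqrt3}=\frac1{\sqrt3}\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.
\]
Then $R^\top R$ is the projector onto the plane $P$ of vectors with zero sum. If $z\in P$ is nonzero and has a zero coordinate, it is proportional to a cyclic shift of $u$. In that case $Rz$ is proportional to a cyclic shift of $(1,1,-2)^\top$ and has no zero coordinate.

Let $E_k:\RR^3\to\RR^{m_1}$ be the isometry that replaces the middle coordinate $z_2$ by $k-1$ copies of $z_2/\sqrt{k-1}$ and pads with zeros. Define $E_q$ likewise and put $Z=E_kRE_q^\top$. Its nonzero singular values are $1$ and $1$. The vectors $E_ku,E_kv$ are $k$-sparse and $E_qu,E_qv$ are $q$-sparse, so $\rkq(Z)=2$.

Suppose that $a^\top Zb=1$ for unit vectors $a,b$. Then $b=E_qz$ and $a=E_kRz$ for some $z\in P$. If $b$ is $q$-sparse, then $z$ has a zero coordinate, and $a$ has $k+1$ nonzero entries. Therefore $\Okq^*(Z)<1$, and \eqref{eq:dual} gives $\Okq(Z)>2$.
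\end{proof}

\begin{proof}[Lemma~\ref{lem:comm}]
\emph{Item 1.} The $X_i\otimes Y_j$ are signed permutation matrices with disjoint supports. The entry of $Z_W$ in row $(x,y)$ and column $(x',y')$ is nonzero exactly when $x'$ is a neighbor of $x$ and $y'$ is a neighbor of $y$.

\emph{Item 2.} Let $B=\sum_{i,j}W_{ij}D_i\otimes Y_j$. By \eqref{eq:X},
\[
Z_W=B\,(A\otimes\id)-(A\otimes\id)\,B.
\]
The support of $B$ is contained in that of $\id\otimes A$. So $B$ and $A\otimes\id$ have at most $d$ nonzero entries in each row and column, and each product has $(d,d)$-rank at most $n$. Writing $\partial x$ for the set of neighbors of $x$, the terms lie in the blocks $(\{x\}\times\partial y)\times(\partial x\times\{y\})$ and $(\partial x\times\{y\})\times(\{x\}\times\partial y)$. Two blocks of the same kind are disjoint, and two of different kinds share at most one entry, as stated after the lemma.

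\emph{Item 3.} Let $T$ be a positive semidefinite matrix indexed by at most $s$ points of $Q\times Q$. Let $T_1$ retain the entries whose two indices have the same first coordinate, and $T_2$ those with the same second coordinate. Suppose that all other entries are at most $c$ in absolute value. They form the matrix $T-T_1-T_2+\mathrm{diag}(T)$, which has operator norm at most $cs$. As $\mathrm{diag}(T)\succeq0$, we obtain
\begin{equation}\label{eq:split}
\nop T\le\nop{T_1}+\nop{T_2}+cs.
\end{equation}
Note that $T_1$ and $T_2$ are block diagonal.

Let $M$ be a submatrix of $Z_W$ with at most $s$ rows and $s$ columns. Two distinct vertices of the cube have at most two common neighbors. So \eqref{eq:split} applies to $MM^\top$ with $c=4$, and
\[
\nop M^2\le2\max_{M'}\nop{M'}^2+4s,
\]
where $M'$ ranges over the submatrices of $M$ obtained by fixing one coordinate of the row index. In such an $M'$, two columns whose indices differ in both coordinates are simultaneously nonzero in at most two rows. So \eqref{eq:split} applies to $M'^\top M'$ with $c=2$. Its first two terms are maxima of $\nop{M''}^2$, where $M''$ is obtained by also fixing one coordinate of the column index. Each term corresponds to one of the following cases.
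\begin{itemize}
\item The coordinates fixed for rows and columns are in the same position. Then the support of $M''$ is contained in that of a submatrix of $A$. The matrix $M''M''^\top$ has diagonal entries at most $s$ and other entries at most $2$ in absolute value, so $\nop{M''}^2\le3s$.
\item They are in different positions. Say that the rows have first coordinate $x$ and the columns have second coordinate $y$. The nonzero entries then lie in rows $(x,y\oplus e_j)$ and columns $(x\oplus e_i,y)$, and equal $W_{ij}(X_i)_{x,x\oplus e_i}(Y_j)_{y\oplus e_j,y}$. Up to zero padding and signs of rows and columns, $M''$ is a submatrix of $W^\top$. With the positions exchanged it is a submatrix of $W$. So $\nop{M''}\le\Omega_{s,s}^*(W)$.
\end{itemize}
Thus $\nop{M'}^2\le\Omega_{s,s}^*(W)^2+5s$, and item 3 follows.

\emph{Item 4.} The matrix $X_i$ acts as a quarter turn on the $i$-th factor of $(\RR^2)^{\otimes d}$. So the $X_i$ are skew-symmetric, commute, and satisfy $X_i^2=-\id$. The $Y_j$ are symmetric and $Y_j^2=\id$. For $j<j'$, flipping $y_j$ changes the sign in $Y_{j'}$, while flipping $y_{j'}$ does not change the sign in $Y_j$. Hence $Y_jY_{j'}=-Y_{j'}Y_j$. Write $Z_W=\sum_jF_j\otimes Y_j$ with the commuting matrices $F_j=\sum_iW_{ij}X_i$. The cross terms in $Z_W^2$ cancel, and $WW^\top=d\,\id$ gives
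\[
Z_W^\top Z_W=-Z_W^2=-\sum_jF_j^2\otimes\id=-\sum_{i,i'}(WW^\top)_{ii'}X_iX_{i'}\otimes\id=d^2\,\id.
\]
\end{proof}

The next lemma reduces unequal sparsity levels to equal ones.

\begin{lemma}\label{lem:copy}
Let $k\le q$ and $t=\lfloor q/k\rfloor$, and let $\tilde Z=t^{-1/2}[Z\ \cdots\ Z]$ consist of $t$ copies of $Z$. Then $\tilde Z$ has the same Frobenius and operator norms as $Z$, and
\[
\rkq(\tilde Z)\le r_{k,k}(Z),\qquad\Okq^*(\tilde Z)\le\Omega_{2k,2k}^*(Z).
\]
\end{lemma}

\begin{proof}[Lemma~\ref{lem:copy}]
We have $\tilde Z\tilde Z^\top=ZZ^\top$, and $t$ copies of a $k$-sparse vector form a $q$-sparse vector. For the last claim, fix a $k$-sparse unit vector $a$. Since $q\le2kt$, the sum of the $q$ largest squared entries of $\tilde Z^\top a$ is at most the sum of the $2k$ largest squared entries of $Z^\top a$.
\end{proof}

\begin{proof}[Theorem~\ref{thm:gap}]
By Proposition~\ref{prop:upper}, only the first inequality remains. By transposition assume $k\le q$. Let $d$ be the power of two in $(k/2,k]$, let $W$ be a Hadamard matrix of order $d$, and apply Lemma~\ref{lem:copy} to $Z_W$. Since $\nop W^2=d$, Lemma~\ref{lem:comm} gives $\Okq^*(\tilde Z)^2\le2d+28k\le58d$. It also gives $\rkq(\tilde Z)\le2n$, $\nF{\tilde Z}^2=nd^2$ and $\nop{\tilde Z}=d$. By \eqref{eq:dual},
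\[
\gop(\tilde Z)\ge\frac{nd^2}{\sqrt{58d}\cdot2n\cdot d}=\sqrt{\frac d{232}}\ge\sqrt{\frac k{464}}\ge\frac{\sqrt k}{22}.
\]
\end{proof}

\section{Proofs of results in Section~\ref{sec:poly}}

We begin with a standard net argument and a variance bound.

\begin{lemma}\label{lem:net}
Let $Z$ be a linear combination of fixed $n\times n$ matrices whose coefficients are independent uniform signs. Suppose that $\E(a^\top Zb)^2\le\nu$ for all $s_0$-sparse unit vectors $a,b$. Then, with probability at least $7/8$, we have $\Omega_{s,s}^*(Z)^2\le24\nu s\log(9n)$ for all $s\le s_0$.
\end{lemma}

\begin{proof}[Lemma~\ref{lem:net}]
It suffices to treat $s\le n$. For each support of size $s$, take a $1/4$-net of its unit sphere with at most $9^s$ points. The union of these nets has at most $(9n)^s$ points, and $\Omega_{s,s}^*(Z)\le2\max a^\top Zb$ over pairs of them \citep[Section~4.4]{Vershynin}. By Hoeffding's inequality, a given pair satisfies $a^\top Zb>\sqrt{6\nu s\log(9n)}$ with probability at most $(9n)^{-3s}$. The total probability of failure is at most $\sum_{s\ge1}(9n)^{-s}\le1/8$.
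\end{proof}

\begin{lemma}\label{lem:level}
Let $a,b$ be $s$-sparse unit vectors indexed by $\{0,1\}^\ell$, and let $|t|$ denote the Hamming weight. For every integer $L\ge0$ and $\eta\in(0,1]$,
\[
\sum_{|t|=L}\Big(\sum_x|a_x|\,|b_{x\oplus t}|\Big)^2\le\eta^{-L}s^{2\eta}.
\]
\end{lemma}

\begin{proof}[Lemma~\ref{lem:level}]
For $\xi$ uniform on $\{0,1\}^\ell$, let
\[
h(\xi)=\Big(\sum_x|a_x|(-1)^{x\cdot\xi}\Big)\Big(\sum_x|b_x|(-1)^{x\cdot\xi}\Big).
\]
Its Fourier coefficients are $\hat h(t)=\sum_x|a_x||b_{x\oplus t}|$. By Cauchy--Schwarz and Parseval, $\E|h|\le1$. Also $|h|\le\|a\|_1\|b\|_1\le s$, so $\E|h|^{1+\eta}\le s^\eta$. The hypercontractive inequality \citep[Chapter~9]{ODonnell} states that every real function $h$ on the cube satisfies
\[
\sum_t\eta^{|t|}\hat h(t)^2\le\big(\E|h|^{1+\eta}\big)^{2/(1+\eta)}.
\]
The right-hand side is at most $s^{2\eta}$. Keeping the terms with $|t|=L$ proves the claim.
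\end{proof}

\begin{proof}[Theorem~\ref{thm:poly}]
Fix an integer $d\ge2$, depending only on $\eps$, such that $4e\log d\le d^{\eps/2}$. Put
\[
L_1=\lfloor\log_dk\rfloor,\quad L_2=\lfloor\log_dq\rfloor,\quad L=L_1+L_2,\quad\Delta=d^L,\quad n=2^{dL},\quad\nu=(4e\log d)^L.
\]
Then $kq/d^2<\Delta\le kq$, $n\le\Delta^d$ and $2^L\le\nu\le\Delta^{\eps/2}$. If $L=0$, then $kq<d^2$ and the $1\times1$ matrix $(1)$ is suitable. Otherwise let $Z$ be given by \eqref{eq:Zw}, with independent uniform signs, and write $X_\bi=X_{i_1}\otimes\dots\otimes X_{i_L}$.

\emph{Support.} Identify $Q^L$ with $\{0,1\}^{dL}$. The matrix $X_\bi$ is a signed permutation matrix supported on the positions $(x,x\oplus t_\bi)$, where $t_\bi=(e_{i_1},\dots,e_{i_L})$. The $t_\bi$ are distinct and have weight $L$. So every row and column of $Z$ has exactly $\Delta$ nonzero entries, equal to $\pm1$. Hence $\|Z\|_0=n\Delta\ge nkq/d^2$ and $\nop Z\le\Delta$.

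\emph{The $(k,q)$-rank.} For $S\subset[L]$, let $A_S$ be the Kronecker product with $A$ in the positions of $S$ and $\id$ elsewhere. Let $D=\sum_\bi w_\bi D_{i_1}\otimes\dots\otimes D_{i_L}$, which is diagonal. Expanding \eqref{eq:X} in each position gives
\[
Z=\sum_{S\subset[L]}(-1)^{|S|}A_S\,D\,A_{[L]\setminus S}.
\]
Each summand is, up to sign, a product of $D$ and the $L$ matrices $A_{\{l\}}$, each of which has $d$ nonzero entries per row and column. Cut this product after $L_1$ of the factors $A_{\{l\}}$. The left part has $d^{L_1}$-sparse columns and the right part has $d^{L_2}$-sparse rows. Therefore $\rkq(Z)\le2^Ln\le(kq)^\eps n$.

\emph{The block norm.} Let $a,b$ be $\Delta^2$-sparse unit vectors. We have $|a^\top X_\bi b|\le\sum_x|a_x||b_{x\oplus t_\bi}|$. Lemma~\ref{lem:level} with $\eta=1/(4\log d)$ gives
\[
\E(a^\top Zb)^2=\sum_\bi(a^\top X_\bi b)^2\le(4\log d)^L\Delta^{4\eta}=\nu.
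\]
Apply Lemma~\ref{lem:net} with $s_0=\Delta^2$. For $s>\Delta^2$, we always have $\Omega_{s,s}^*(Z)^2\le\nop Z^2\le s$. So $\beta(Z)^2\le24\nu\log(9n)$ with probability at least $7/8$.

\emph{The operator norm.} The $X_\bi$ are commuting orthogonal matrices with $X_\bi^2=(-1)^L\id$. They are diagonal in a common unitary basis, with eigenvalues $\pm(\sqrt{-1})^L$. The singular values of $Z$ are thus $n$ numbers of the form $|\sum_\bi\pm w_\bi|$, with deterministic signs. By Hoeffding's inequality and a union bound, $\nop Z^2\le2\Delta\log(9n)$ with probability at least $7/9$.

Some choice of signs satisfies both of the last two bounds. Since $\log(9n)\le\log9+d\log\Delta\le C_\eps\Delta^{\eps/2}$, the theorem follows.
\end{proof}

\begin{proof}[Corollary~\ref{cor:poly}]
Assume $k\le q$. Apply Theorem~\ref{thm:poly} to the pair $(k,k)$ with parameter $\eps/4$, so that $\Lambda=Ck^{\eps/2}$ with $C=C_{\eps/4}$. Then apply Lemma~\ref{lem:copy}. The resulting matrix has at most $qn$ rows and columns, and $(k,q)$-rank at most $\Lambda n$, where $n\le k^{2C}$. By \eqref{eq:dual},
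\[
\gop(\tilde Z)\ge\frac{nk^2/C}{\sqrt{2k\Lambda}\cdot\Lambda n\cdot k\sqrt\Lambda}=\frac{k^{1/2-\eps}}{\sqrt2\,C^3}.
\]
For the last claim, fix $\eps=1/4$ and let $k\to\infty$. The $(k,q)$-rank is at most polynomial in $k$, and it tends to infinity because it is at least $\gop(\tilde Z)$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:stat}}

Throughout this appendix $p=m_1m_2$, and $\nrow V$ is the sum of the Euclidean norms of the rows of $V$.

\begin{proof}[Lemma~\ref{lem:compare}]
We may assume $\inr{V,Z}>0$. Inequality \eqref{eq:compare} then passes to sums and maxima, so it suffices to treat a symmetric norm with atoms of rank at most $\rho$. Let $\tau$ be the maximum of $\max(\nrow U,\nrow{U^\top})$ over $\Omega(U)\le1$. We prove that
\begin{equation}\label{eq:two}
\Omega^*(Z)\le8\sqrt{2\rho}\,\beta(Z)\,\tau\qquad\text{and}\qquad\Omega(H)\le\sqrt2\,p\,\|H\|_\infty/\tau.
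\end{equation}
Together with $\inr{V,Z}\le\Omega(V)\Omega^*(Z)$, these imply \eqref{eq:compare}.

For the first inequality, let $a,b$ be unit vectors. Put $\mu=\max(\|a\|_1,\|b\|_1)\ge1$ and $s=\lceil\mu^2\rceil\le2\mu^2$. Sort the entries of $a$ by decreasing absolute value and split them into consecutive groups $a^{(1)},a^{(2)},\dots$ of $s$ entries. Then $\|a^{(l+1)}\|_2\le\|a^{(l)}\|_1/\sqrt s$, so $\sum_l\|a^{(l)}\|_2\le2$. Doing the same for $b$ yields
\[
a^\top Zb\le4\,\Omega_{s,s}^*(Z)\le4\sqrt2\,\beta(Z)\,(\|a\|_1+\|b\|_1).
\]
Now let $U=\sum_l\sigma_la_lb_l^\top$ be the SVD of an atom, which has at most $\rho$ terms. By Cauchy--Schwarz and the orthonormality of the $b_l$,
\[
\sum_l\sigma_l\|a_l\|_1\le\sqrt\rho\sum_i\Big(\sum_l\sigma_l^2a_{l,i}^2\Big)^{1/2}=\sqrt\rho\,\nrow U\le\sqrt\rho\,\tau.
\]
The same bound holds for $\sum_l\sigma_l\|b_l\|_1$. Hence $\inr{U,Z}\le8\sqrt{2\rho}\,\beta(Z)\tau$, and the supremum over atoms is $\Omega^*(Z)$.

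For the second inequality, assume by transposition that $\tau=\nrow U$ with $\Omega(U)\le1$. Let $K$ be any matrix. For all permutations $\pi,\pi'$ and column signs $\delta_j$, the symmetry of $\Omega$ and the best choice of row signs give
\[
\Omega^*(K)\ge\sum_i\Big|\sum_j\delta_jU_{ij}K_{\pi(i)\pi'(j)}\Big|.
\]
Take $\delta,\pi,\pi'$ independent and uniform. We average over $\delta$ with Khintchine's inequality $\E|\sum_j\delta_jc_j|\ge\|c\|_2/\sqrt2$ \citep{Szarek}. We then average over $\pi,\pi'$ with Jensen's inequality, using $\E|K_{\pi(i)\pi'(j)}|=\|K\|_1/p$. This gives
\[
\Omega^*(K)\ge\frac1{\sqrt2}\sum_i\E\,\Big\|\big(U_{ij}\,|K_{\pi(i)\pi'(j)}|\big)_j\Big\|_2\ge\frac{\tau\,\|K\|_1}{\sqrt2\,p}.
\]
The second inequality in \eqref{eq:two} follows by duality.
\end{proof}

\begin{proof}[Proposition~\ref{prop:stat}]
Put $\kappa=16\sqrt\rho\,\beta(Z)$, so that $N_0\le\nF Z^2/(64\kappa^2)$. Since $\nF Z^2\le p\|Z\|_\infty^2\le p\,\beta(Z)^2$, we also have $\nF Z\le\kappa\sqrt p$ and $N_0\le2^{-14}p$.

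\emph{Statistical dimension.} Let $H=\nF Z^2\,\mathrm{sign}(G)/(\kappa p)$. Lemma~\ref{lem:compare} with $V=Z$ gives $\Omega(H)\le\Omega(Z)$, so $H-Z\in T$. Also $\nF H\le\nF Z$. Therefore
\[
\inr{G,H-Z}\le\inr{\Pi_T(G),H-Z}\le2\nF Z\,\nF{\Pi_T(G)}.
\]
The left-hand side has expectation $\sqrt{2/\pi}\,\nF Z^2/\kappa$. By Jensen's inequality, $\sdim(Z,\Omega)\ge\nF Z^2/(2\pi\kappa^2)\ge N_0$.

\emph{Approximate recovery.} We find a solution of $\cX(H)=y$ with uniformly small entries, that is, a Kashin representation \citep[see][]{LV}. The min-max inequality of \citet{Gordon} states that, for a finite set $\mathcal H$ of matrices of Frobenius norm $R$,
\[
\E\min_{\|\theta\|_2=1}\max_{H\in\mathcal H}\theta^\top\cX(H)\ \ge\ \E\max_{H\in\mathcal H}\inr{G,H}-R\sqrt N.
\]
Take for $\mathcal H$ the set of all sign matrices. The variable $\phi=\min_{\|\theta\|_2=1}\|\sum_i\theta_iG_i\|_1$ then satisfies $\E\phi\ge p\sqrt{2/\pi}-\sqrt{pN}\ge3p/4$. It is a $\sqrt p$-Lipschitz function of $(G_i)$. By Gaussian concentration, $\phi\ge p/2$ except with probability at most $e^{-p/32}\le e^{-N/2}$. Likewise, since $y/\nF Z$ is a standard Gaussian vector, $\|y\|_2\le2\sqrt N\nF Z$ except with probability at most $e^{-N/2}$.

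Suppose that both bounds hold; this event does not involve $\Omega$. By linear programming duality,
\[
\min\big\{\|H\|_\infty:\cX(H)=y\big\}=\max\Big\{\theta^\top y:\Big\|\sum_i\theta_iG_i\Big\|_1\le1\Big\}\le\frac{\|y\|_2}{\phi}\le\frac{4\sqrt N\nF Z}{p}.
\]
Let $H$ attain the minimum, and let $\hat Z$ be an $\Omega$-estimate for some $\Omega\in\cF_\rho$. If $H=0$, then $\hat Z=0$ and we are done. Otherwise, Lemma~\ref{lem:compare} with $V=\hat Z$ and \eqref{eq:estimate} give
\[
\inr{\hat Z,Z}\le\kappa p\|H\|_\infty\le4\kappa\sqrt N\nF Z\le\tfrac12\nF Z^2.
\]
Thus $\inr{Z-\hat Z,Z}\ge\frac12\nF Z^2$, and Cauchy--Schwarz concludes.
\end{proof}

\begin{proof}[Theorem~\ref{thm:stat}]
Padding with zeros changes none of $\rkq(Z)$, $\beta(Z)$ and $\nF Z$. The matrix of Theorem~\ref{thm:poly}, with parameter $\eps/2$ and constant $C=C_{\eps/2}$, satisfies
\[
\frac{\nF Z^2}{\beta(Z)^2}\ge\frac{nkq}{C\Lambda}\ge\frac{rkq}{C\Lambda^2}=\frac{r(kq)^{1-\eps}}{C^3}.
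\]
Proposition~\ref{prop:stat} gives the first claim.

For the second, apply Lemma~\ref{lem:net} to a uniform sign matrix of order $k$, for which $\nu=1$. It provides $W\in\{\pm1\}^{k\times k}$ with $\beta(W)^2\le24\log(9k)$. By Lemma~\ref{lem:comm}, we have $\beta(Z_W)^2\le48\log(9k)+14\le64\log(9k)$ and $\nF{Z_W}^2=4^kk^2\ge rk^2/2$. So $\nF{Z_W}^2/\beta(Z_W)^2\ge2^{-7}rk^2/\log(9k)$, and Proposition~\ref{prop:stat} applies again.

The last claim is the usual dimension count. The nonzero matrices $V-Z$ with $\rkq(V)\le r$ form a semialgebraic set $\mathcal S$ of dimension at most $r(k+q)$. For each $U\in\mathcal S$, the maps $\cX$ with $\cX(U)=0$ form a subspace of dimension $Np-N$. The set of pairs $(U,\cX)$ with $U\in\mathcal S$ and $\cX(U)=0$ therefore has dimension at most $r(k+q)+Np-N<Np$. Its projection onto the space of maps $\cX$ has measure zero.
\end{proof}

\end{document}
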